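# When Online k-Means Does Not Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Density and entropy estimates based on k-means require the cluster centers to become dense as their number $k$ grows. This is usually assumed, and it fails at some fixed points of k-means. We study online k-means with a constant learning rate $\alpha\in(0,1)$, in any dimension $d$ and from any initial centers in the state space.

Without balancing, and for data with a Lipschitz log-density on a convex body, the expected distortion averaged over $T$ steps is $\mathcal O((1/k+k/T)^{s/d})$ for every $s\in(0,\alpha)$. The density may change in response to the clustering. The proof uses a Riesz energy of the centers as a Lyapunov function.

With count balancing of strength $\kappa>0$, the data distribution needs neither smoothness nor connected support. Any point whose $\kappa$-ball lies in the support has a center within distance $(\kappa/\alpha)(8+2\log(1/\alpha))$ at a uniformly random step, with probability tending to one as $k,T\to\infty$.

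In the first setting, for i.i.d. data and distinct initial centers, we obtain consistent density and entropy estimates. We also show that the entropy bound based on inscribed balls is tight on average, up to a constant depending only on $d$ and $\alpha$.

## 1 Introduction

Maximum entropy exploration (Hazan et al., 2019) needs a cheap running estimate of the entropy of the state visitation distribution. k-Means Maximum Entropy Exploration (KME), due to Nedergaard and Cook (2022), computes one from the centers of an online k-means clustering. Its justification is a density estimation theorem that assumes the centers become dense as $k\to\infty$. Nedergaard and Cook report that clusterings whose clusters do not shrink are unstable in practice, and they leave the geometry of the clusterings produced by the algorithm as an open problem.

The assumption does not follow from convergence to a fixed point. Take uniform data on a cube with $d\ge2$ and cut the cube into $k$ equal slabs. The centroids of the slabs form a fixed point of k-means, and the distortion stays bounded away from zero for all $k$. The initialization can be worse still, since KME starts every center at the same point. One must rule out that almost all centers remain crowded together while a few serve the rest of the space. In vector quantization, this failure is called codebook collapse.

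We rule it out in two settings, by different mechanisms.

Without balancing, the updates make the centers repel each other on average. For Lipschitz log-densities on a convex body, we prove a drift inequality for a Riesz energy with exponent between $d-\alpha$ and $d$. It holds for every configuration of centers, with no assumption on the shapes of the clusters, and gives a polynomial rate (Theorem 1).

With the count balancing of KME, a center that wins too often is temporarily switched off where it stands. We show that this fills the interior of the support to a resolution proportional to the balancing strength, even when the support is disconnected (Theorem 2).

Finally, we apply Theorem 1 to density and entropy estimation (Theorem 3).

## 2 Related work

Most theory for online k-means fixes $k$. With decreasing learning rates, the algorithm converges to the set of stationary points (So et al., 2022), which includes the slab example. With a constant learning rate, Bouton and Pagès (1997) proved uniform ergodicity under a convexity assumption and studied the invariant distribution as $\alpha\to0$. Goodman and Tupper (2017) proved that clusters do not collapse in a closely related exemplar model, again for fixed $k$. These are the closest predecessors of Theorem 1. To our knowledge, no bound tending to zero with $k$ was known for the algorithm from arbitrary initial centers in more than one dimension.

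Results for large $k$ concern other objects. Globally optimal centers have distortion of order $k^{-2/d}$ (Graf and Luschgy, 2000), and Wong (1980) related cluster length to density in one dimension. Mérigot et al. (2021) bounded the error of a Lloyd iteration that solves an optimal transport problem at each step and starts from separated centers. They also discuss the slab example.

Penalizing frequent winners goes back to DeSieno (1988). Codebook collapse under changing data has recently been studied by Lu et al. (2026).

Our proof of Theorem 1 borrows three classical tools. Riesz energies are a standard measure of how well points are spread (Borodachov et al., 2019). We integrate by parts against the radial vector field, as in the Rellich–Pohozaev identity, and absorb the density gradient with a Gaussian factor, as in Hopf's lemma. The contribution is the inequality that links these tools to the k-means update.

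## 3 Background

**Online k-means.** The algorithm stores centers $\mu_1,\dots,\mu_k$ and counts $n_1,\dots,n_k$. The counts start at zero. A sample $x$ is won by
$$I=\arg\min_i\ \|x-\mu_i\|+\kappa n_i,$$
with ties broken by index. The update is
$$\mu_I\leftarrow(1-\alpha)\mu_I+\alpha x,\qquad n_I\leftarrow n_I+1 .$$
Here $\alpha\in(0,1)$ is the learning rate and $\kappa\ge0$ is the balancing strength. This is the clustering rule of KME, whose additive weights are $w_i=\kappa(\frac1k\sum_jn_j-n_i)$. Setting $\kappa=0$ gives ordinary online k-means.

**Voronoi diagrams.** We write $\mu(x)$ for the center nearest to $x$ and $r(x)=\|x-\mu(x)\|$. The function $r^2$ is locally Lipschitz, with gradient $2(x-\mu(x))$ almost everywhere.

**Entropy.** The entropy of a density $p$ is $H(p)=-\int p\log p$. We write $m$ for Lebesgue measure and $\omega_d$ for the measure of the unit ball.

## 4 Approach

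We treat the two mechanisms in turn and then apply the first to estimation. All proofs are in the appendix.

**Preliminaries.** The state space $\mathcal S\subset\mathbb R^d$ is compact and convex with nonempty interior. After rescaling lengths and $\kappa$ together, it has diameter 1. The samples $X_1,X_2,\dots$ and the initial centers lie in $\mathcal S$, so all later centers do too. Let $\mathcal F_t$ be the history after $t$ updates. We use one of two assumptions on the samples.

- **(A)** Given $\mathcal F_t$, the sample $X_{t+1}$ has a density $p_t$ such that $\log p_t$ is $L$-Lipschitz on $\mathcal S$. In this case we set $\mathcal X=\mathcal S$.
- **(B)** There is a fixed nonzero measure $\nu$, with support $\mathcal X\subseteq\mathcal S$, such that $\Pr(X_{t+1}\in\cdot\mid\mathcal F_t)\ge\nu$.

Both assumptions allow the distribution to depend on the current clustering. Assumption (B) holds for i.i.d. samples from any distribution on $\mathcal S$.

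At time $t$, the covering radius, the spread of the weights and, under (A), the distortion are
$$R_t=\max_{x\in\mathcal X}r_t(x),\qquad \delta_t=\max_{i,j}(w_i-w_j),\qquad D_t=\int_{\mathcal S}r_t^2\,p_t .$$
The centers become dense when $R_t\to0$. We evaluate these quantities at a time $\tau$ drawn uniformly from $\{0,\dots,T-1\}$, independently of the samples.

### 4.1 Repulsion of cluster centers

**Theorem 1.** *Assume (A). Let $\alpha\in(0,1)$, $\kappa\ge0$ and $0<s<\alpha$. There is a constant $C=C(\mathcal S,L,\alpha,s)$ such that, for all $k,T\ge1$ and all initial centers,*
$$\mathbb E D_\tau+\mathbb E R_\tau^{d+2}\ \le\ C\Big(\frac1k+\frac kT\Big)^{s/d}+C\,(\mathbb E\delta_\tau)^{s/(2d+2)} .$$
*The last term vanishes when $\kappa=0$.*

(Proof in Appendix A.2.) Ordinary online k-means therefore reaches any prescribed distortion once $k$ and the number of samples per center are large, even if all centers start at one point. For $\kappa>0$, the bound applies in terms of the spread of the weights, which can be monitored during a run.

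For i.i.d. samples from a distribution $P$ with density $p$, and $\kappa=0$, there are two further consequences. Letting $T\to\infty$ shows that every invariant distribution of the centers has expected distortion at most $Ck^{-s/d}$.

The number of centers in effective use also grows with an exponent that does not depend on $d$. For the Voronoi clusters $c_i$, the Gaussian maximum entropy bound gives
$$H(p)\le-\sum_iP(c_i)\log P(c_i)+\frac d2\log\frac{2\pi eD_t}{d}.$$
By Jensen's inequality, the expected entropy of the cluster label at time $\tau$ is then at least $\frac s2\log k-\mathcal O(1)$ whenever $T\ge k^2$.

The theorem rests on an inequality for the mean change in the potential generated by a single center.

**Lemma 1.** *Let $p$ be a density on $\mathcal S$ with $L$-Lipschitz logarithm, and place the origin at one of the centers. Let $g\in C^2[0,1]$ be such that $h=-g'$ is nonnegative and nonincreasing. Put $b(x)=\|x\|^2-(1-\alpha)r(x)^2$. Then*
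$$\begin{aligned}&\int_{\mathcal S}\Big[g\big(\|(1-\alpha)\mu(x)+\alpha x\|^2\big)-g\big(\|\mu(x)\|^2\big)\Big]p(x)\,dx\\&\qquad\le\frac{\alpha}{1-\alpha}\int_{\mathcal S}\int_{b(x)}^{\|x\|^2}\Big[(d+2-\alpha+L\|x\|)\,h(u)+2u\,h'(u)\Big]du\ p(x)\,dx .\end{aligned}$$

(Proof in Appendix A.1.) To see where the exponent comes from, take uniform data and formally substitute the Riesz kernel $g(u)=u^{-\gamma/2}$. The bracket on the right becomes $(d-\alpha-\gamma)h(u)$, which is negative when $\gamma>d-\alpha$. The inner integral runs over an interval of length $(1-\alpha)r(x)^2$, so the decrease controls the distortion.

Smoothing the singularity at scale $\varepsilon$ costs $\varepsilon^{d-\gamma}$, which is small when $\gamma<d$. A positive learning rate leaves room for both conditions, and we take $\gamma=d-s$. The energy depends on the data only through $L$, which is why the density may change at every step.

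### 4.2 Count balancing

Repulsion cannot carry centers between distant components. Suppose the data lie in two balls separated by more than their diameters. Start one center in the first ball and all others in the second. With $\kappa=0$, the first ball keeps exactly one center forever. Balancing removes this obstruction.

**Theorem 2.** *Assume (B). Let $\alpha\in(0,1)$, $\kappa>0$ and*
$$\rho=\frac\kappa\alpha\Big(8+2\log\frac1\alpha\Big).$$
*For every $\theta>0$ there is $k_0=k_0(\theta,\alpha,\kappa,\mathcal S,\nu)$ with the following property. For all $k,T\ge k_0$, all initial centers and every $x_0$ whose closed $\kappa$-ball lies in $\mathcal X$,*
$$\Pr\big(r_\tau(x_0)>\rho\big)\le\theta .$$
*In particular, suppose $\mathcal X$ is the closure of its interior, and let $\varepsilon>0$. Then, for every sufficiently small fixed $\kappa>0$, we have $\Pr(R_\tau>\varepsilon)\to0$ as $\min(k,T)\to\infty$, uniformly over initial centers.*

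(Proof in Appendix A.3.) When $k$ is large, some groups of nearby centers with equal counts are too big to be used up quickly. While these groups last, they limit the count at which any other center can win. A run of samples in an empty region draws a center into the region and pushes its count past that limit. The center then stays there.

### 4.3 Density and entropy estimation

Let the samples be i.i.d. with distribution $P$ and density $p$. For distinct centers, let $c_i\subseteq\mathcal S$ be the Voronoi clusters and let $\ell_i=\min_{j\ne i}\|\mu_i-\mu_j\|$. Let $B_i$ be the open ball of radius $\ell_i/2$ around $\mu_i$. Define
$$\hat p(x)=\frac{P(c_i)}{m(c_i)}\ \ (x\in c_i),\qquad \hat H=\sum_iP(c_i)\log\frac{m(B_i)}{P(B_i)},\qquad H^-=\sum_iP(c_i)\log\frac{m(B_i)}{P(c_i)} .$$

Neither entropy expression needs the intractable cluster measure $m(c_i)$. Both use only distances between centers and probabilities that can be estimated by counting samples. We analyze them with the exact probabilities. If $P(c_i)=1/k$, then $H^-$ is the inscribed-ball bound from which the KME objective is derived, taken with zero weights.

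**Theorem 3.** *Let the samples be i.i.d. with a density $p$ satisfying (A). Let $\kappa=0$, $k\ge2$ and $0<s<\alpha<1$, and let the initial centers be distinct. Put*
$$e_{k,T}=\Big(\frac1k+\frac kT\Big)^{s/(d(d+2))},\qquad G=1+d\log\frac2\alpha+d\,3^d\alpha .$$
*Then, with $C=C(\mathcal S,L,\alpha,s)$,*
$$\mathbb E\sup_{\mathcal S}|\log\hat p_\tau-\log p|+\mathbb E|\hat H_\tau-H(p)|\le Ce_{k,T},$$
*and*
$$H(p)-G-Ce_{k,T}-\frac dT\sum_i\log\frac1{\ell_i(0)}\ \le\ \mathbb EH^-_\tau\ \le\ H(p)+Ce_{k,T},$$
*where $\ell_i(0)$ are the initial nearest-neighbor distances.*

(Proof in Appendix A.4.) At the slab fixed point, replacing clusters by inscribed balls loses an amount of entropy that diverges with $k$. Along the algorithm, the average loss is asymptotically at most $G$, which depends on neither $k$ nor $p$.

## 5 Discussion and conclusion

Denseness of the centers can be derived from the dynamics of online k-means. For Lipschitz log-densities on convex bodies, the updates alone produce it at a polynomial rate. For supports that are the closure of their interior, count balancing produces it up to a resolution that tends to zero with $\kappa$.

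The results have several limits.

- They concern time averages, rather than the last iterate.
- The exponent $s/d$ in Theorem 1 is smaller than the exponent $2/d$ of optimal centers. We do not know whether the algorithm attains $2/d$ in every dimension.
- The constants can be very large, particularly $k_0$ in Theorem 2. They give no numerical guarantee at the value $k=300$ used by KME.
- Theorem 2 locates the centers. It does not show that the weighted clusters have equal probabilities or shrinking diameters.
- Assumptions (A) and (B) allow changing distributions, but generally exclude consecutive states of a slowly moving agent.

An extension of Lemma 1 to arbitrary additive weights could give a rate for the balanced algorithm with no condition on the spread of its weights. This seems the most direct next step toward a guarantee for KME as an exploration method.

## Appendix: Proofs

In A.2 and A.4, the letters $c$ and $C$ denote positive constants that depend only on $\mathcal S,L,\alpha,s$ and may change between lines. Under (A), every density satisfies $e^{-L}\le m(\mathcal S)\,p_t\le e^L$.

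### A.1 Proof of Lemma 1

Write $a=\|\mu(x)\|^2$, $r=r(x)$ and $b=b(x)$. The origin is a center, so $r\le\|x\|$. Hence
$$\alpha\|x\|^2\le b\le\|x\|^2\le1. \tag{1}$$
Expanding the square gives
$$\|(1-\alpha)\mu(x)+\alpha x\|^2=(1-\alpha)a+\alpha\|x\|^2-\alpha(1-\alpha)r^2=(1-\alpha)a+\alpha b .$$
Since $g$ is convex,
$$g\big((1-\alpha)a+\alpha b\big)-g(a)\le\alpha\big(g(b)-g(a)\big)\le\alpha\,h(b)(a-b). \tag{2}$$

We express the right side through a divergence. Define the nonnegative Lipschitz function
$$F(x)=\frac1{1-\alpha}\int_{b(x)}^{\|x\|^2}h(u)\,du .$$
Almost everywhere, $x\cdot\nabla r^2=2x\cdot(x-\mu(x))=\|x\|^2+r^2-a$. Substituting $\|x\|^2=b+(1-\alpha)r^2$, we get
$$\begin{aligned}x\cdot\nabla b&=2\|x\|^2-(1-\alpha)(\|x\|^2+r^2-a)\\&=2b+(1-\alpha)(a-b)+\alpha(1-\alpha)r^2 .\end{aligned}$$
It follows that
$$x\cdot\nabla F=\frac{2\|x\|^2h(\|x\|^2)-2b\,h(b)}{1-\alpha}-h(b)(a-b)-\alpha r^2h(b).$$

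The numerator equals $\int_b^{\|x\|^2}(2h+2uh')\,du$. Also $\operatorname{div}(xF)=d\,F+x\cdot\nabla F$, and $r^2h(b)\ge F$ because $h$ is nonincreasing. Therefore
$$h(b)(a-b)\le-\operatorname{div}(xF)+\frac1{1-\alpha}\int_b^{\|x\|^2}\big[(d+2-\alpha)h(u)+2uh'(u)\big]du. \tag{3}$$

The set $\mathcal S$ is convex and contains the origin, so its outer normal $\mathbf n$ satisfies $x\cdot\mathbf n\ge0$. The divergence theorem for Lipschitz fields gives
$$-\int_{\mathcal S}\operatorname{div}(xF)\,p=-\int_{\partial\mathcal S}Fp\ x\cdot\mathbf n+\int_{\mathcal S}F\,x\cdot\nabla p\le L\int_{\mathcal S}\|x\|Fp. \tag{4}$$
Integrating (2) and (3) against $p$ and applying (4) proves the lemma. $\square$

### A.2 Proof of Theorem 1

**The energy.** Fix $\varepsilon\in(0,1]$ and set
$$q=\frac{d+2-s}2,\qquad \lambda=\frac{L^2}{4\alpha(\alpha-s)},$$
$$h(u)=\frac{e^{-\lambda u}}{(u+\varepsilon^2)^q},\qquad g(u)=\int_u^1h .$$
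This kernel satisfies the conditions of Lemma 1. Since $s<1\le d$, we have $q>1$, and so $0\le g\le g(0)\le C\varepsilon^{s-d}$. The map $y\mapsto g(\|y\|^2)$ is $2\varepsilon^{s-d-1}$-Lipschitz on the unit ball. Define
$$\mathcal E=\sum_{i<j}g(\|\mu_i-\mu_j\|^2),$$
$$J_j(x,v)=g\big(\|(1-\alpha)v+\alpha x-\mu_j\|^2\big)-g\big(\|v-\mu_j\|^2\big).$$
If center $i$ wins the sample $x$, the energy changes by $\sum_{j\ne i}J_j(x,\mu_i)$. Since $J_i\ge-g(0)$,
$$\Delta\mathcal E\le g(0)+\sum_{j=1}^kJ_j(x,\mu_i). \tag{5}$$

**Drift when the nearest center wins.** Condition on $\mathcal F_t$, fix $j$ and move the origin to $\mu_j$. The bracket on the right side of Lemma 1 equals
$$h(u)\Big[s-\alpha+L\|x\|-2\lambda u+\frac{2q\varepsilon^2}{u+\varepsilon^2}\Big].$$
By (1), the variable $u$ lies in $[\alpha\|x\|^2,1]$. The choice of $\lambda$ gives
$$L\|x\|-2\lambda u\le L\|x\|-2\lambda\alpha\|x\|^2\le\frac{\alpha-s}2 .$$
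Moreover $h(u)\ge2^{-q}e^{-\lambda}$. The bracket in Lemma 1 is thus at most
$$-c+2q\varepsilon^2(\alpha\|x\|^2+\varepsilon^2)^{-q-1}.$$
The inner interval has length $(1-\alpha)r(x)^2$, and $r(x)\le\|x\|$. Hence
$$\int_{\mathcal S}J_j(x,\mu(x))\,p_t(x)\,dx\le-cD_t+C\int_{\mathbb R^d}\frac{\varepsilon^2\|x\|^2\,dx}{(\alpha\|x\|^2+\varepsilon^2)^{q+1}}\le-cD_t+C\varepsilon^s. \tag{6}$$
The last step substitutes $x=\varepsilon y$ and uses $d+2-2q=s$. The integral converges because $2q>d$.

**Effect of the weights.** Let $v(x)$ be the position of the center that wins $x$. Then $\|x-v(x)\|\le r(x)+\delta_t$. We claim that
$$\int_{\mathcal S}\|v(x)-\mu(x)\|\,dx\le2d\sqrt{\delta_t}. \tag{7}$$
Consider the convex function
$$\varphi(x)=\max_i\big(x\cdot\mu_i-\tfrac12\|\mu_i\|^2\big)=\tfrac12\big(\|x\|^2-r(x)^2\big)$$
on $\mathbb R^d$. At $x\in\mathcal S$, the affine function belonging to $v(x)$ lies below $\varphi$ by $\frac12(\|x-v(x)\|^2-r(x)^2)\le\delta_t$. Thus, for a coordinate vector $e$ and any $\xi>0$,
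$$\varphi(x\pm\xi e)\ge\varphi(x)\pm\xi\,v(x)\cdot e-\delta_t .$$
The same inequalities hold for $\mu(x)$ without the term $\delta_t$. Combining them gives
$$|(v(x)-\mu(x))\cdot e|\le\frac{\varphi(x+\xi e)+\varphi(x-\xi e)-2\varphi(x)+\delta_t}{\xi}.$$

Along any line parallel to $e$, the slope of $\varphi$ increases by at most 1 in total. The second difference is nonnegative, and its integral over the line is therefore at most $\xi^2$. Since $\mathcal S$ lies in a unit cube, the right side integrates over $\mathcal S$ to at most $\xi+\delta_t/\xi$. Optimizing over $\xi$ and summing over coordinates proves (7).

**Averaging over time.** Each $J_j(x,\cdot)$ is $4\varepsilon^{s-d-1}$-Lipschitz on $\mathcal S$. By (5), (6) and (7),
$$\mathbb E[\mathcal E_{t+1}-\mathcal E_t\mid\mathcal F_t]\le-ckD_t+Ck\varepsilon^s+C\varepsilon^{s-d}+Ck\varepsilon^{s-d-1}\sqrt{\delta_t}.$$
Sum over $t<T$, and use $\mathcal E_T\ge0$ and $\mathcal E_0\le Ck^2\varepsilon^{s-d}$. With Jensen's inequality, this yields
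$$\mathbb ED_\tau\le C\varepsilon^s\Big(1+\frac{1/k+k/T}{\varepsilon^d}+\frac{\sqrt{\mathbb E\delta_\tau}}{\varepsilon^{d+1}}\Big).$$
Choose
$$\varepsilon=\max\Big\{(1/k+k/T)^{1/d},\ (\mathbb E\delta_\tau)^{1/(2d+2)}\Big\}.$$
If $\varepsilon\le1$, we obtain $\mathbb ED_\tau\le C\varepsilon^s$. If $\varepsilon>1$, the same bound holds because $D_t\le1$.

Finally, let $x^*$ attain $R_t$. The set $x^*+\frac{R_t}2(\mathcal S-x^*)$ lies in $\mathcal S$ and has measure $(R_t/2)^dm(\mathcal S)$. On this set $r_t\ge R_t/2$. Hence $D_t\ge e^{-L}(R_t/2)^{d+2}$, which gives the bound on $\mathbb ER_\tau^{d+2}$. $\square$

### A.3 Proof of Theorem 2

A winner $I$ satisfies $\kappa n_I\le\kappa n_j+1$ for every $j$. By induction, any two counts differ by at most $1/\kappa+1$ at all times.

Put $\eta=\kappa/40$ and partition $\mathcal S$ into finitely many Borel pieces of diameter at most $\eta$. A *box* is a pair consisting of a piece and an integer. It holds the centers that lie in that piece and have that count. At any time, at most $K$ boxes are occupied, where $K$ depends only on $\mathcal S$ and $\kappa$. Set
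$$A=\lceil2/\kappa\rceil+2,\qquad \beta=\inf_{x\in\mathcal X}\nu\big(B(x,\eta)\big).$$
We have $\beta>0$, because $\mathcal X$ has a finite $\eta/2$-net of support points. Fix $x_0$ as in the theorem, and call a time $t$ *empty* if $r_t(x_0)>\rho$.

**Lemma 2.** *Let $\mathcal H$ be a nonempty finite set of boxes, none of whose pieces is contained in the closed $\rho$-ball around $x_0$. There is a point $x$ with $\|x-x_0\|<\kappa$, depending only on $\mathcal H$ and $x_0$, with the following property.*

*Suppose every box of $\mathcal H$ stays occupied during a time interval. Suppose the interval contains a run of $(Z+1)A$ consecutive samples in $B(x,\eta)$, and at most $Z$ centers are outside the boxes of $\mathcal H$ when the run begins. Then no time from the end of the run to the end of the interval is empty.*

*Proof.* For each box $b\in\mathcal H$, let $n_b$ be its count and choose a point $y_b$ in its piece with $\|y_b-x_0\|>\rho$. Define
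$$\Phi(y)=\min_{b\in\mathcal H}\ \kappa n_b+\|y-y_b\| .$$
Along the segment from $x_0$ to a minimizing $y_b$, the function $\Phi$ decreases at unit speed. So there is a point $x$ on this segment, with $\|x-x_0\|<\kappa$, such that
$$\phi:=\Phi(x)=(n-\tfrac12)\kappa\quad\text{for some integer }n .$$

Call $\kappa n_i+\|\mu_i-x\|$ the *score* of center $i$. We use three facts.

1. Every center in a box of $\mathcal H$ has score at least $\phi-\eta$.
2. Throughout the interval, some center has score at most $\phi+\eta$.
3. The winner of a sample in $B(x,\eta)$ has score at most $2\eta$ above the lowest score.

During the interval, every count stays within $1/\kappa+1$ of a fixed $n_b$. Each center therefore wins at most $A$ times. So one of the first $ZA+1$ samples of the run is won by a center that began the run in a box of $\mathcal H$.

Consider the first such win, by center $i$. Just before it, let $n_i$ be the count of this center, $S$ its score and $r_0=\|\mu_i-x\|$. The center has not yet moved during the run. Facts 1–3 give
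$$\phi-\eta\le S\le\phi+3\eta,$$
and every other center has score at least $\phi-3\eta$.

We have $r_0\ge\rho-\kappa-\eta\ge\rho-2\kappa$, so $v:=\alpha r_0/\kappa\ge6+2\log(1/\alpha)$. Put $U=n-n_i$. Then $U\kappa=r_0+\kappa/2+\phi-S$, which gives $6\le r_0/\kappa\le U\le A$. Since $ve^{-v/2}\le6e^{-3}$ and $e^{-v/2}\le\alpha e^{-3}$,
$$(1-\alpha)^{U-1}r_0\le\frac\kappa\alpha\,v\,e^{1-v}\le6e^{-5}\kappa<2\eta. \tag{8}$$

After $u$ consecutive wins in the run, center $i$ is within $(1-\alpha)^ur_0+\eta$ of $x$. Its score is then at most
$$f(u)=\kappa(n_i+u)+(1-\alpha)^ur_0+\eta .$$
The function $f$ is convex, and
$$f(1)=S+\kappa-\alpha r_0+\eta\le\phi+4\eta-5\kappa,\qquad f(U-1)\le\phi-\frac\kappa2+3\eta .$$
Both values are below $\phi-5\eta$, so $f(u)<\phi-5\eta$ for $1\le u\le U-1$. The other scores do not change while $i$ keeps winning. By fact 3, center $i$ therefore wins $U$ samples in a row. It ends with count $n$ and, by (8), within $3\eta$ of $x$.

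To win any further sample, the triangle inequality would require $\kappa n\le\kappa n_j+\|\mu_i-\mu_j\|$ for all $j$. For the center $j$ in fact 2, the right side is at most $\phi+4\eta<\kappa n$. So center $i$ does not move again during the interval. It lies within $\kappa+3\eta\le\rho$ of $x_0$. $\square$

We now prove the following statement by downward induction on $j\in\{1,\dots,K+1\}$.

**Claim $j$.** *For every $\theta>0$ there is an integer $W\ge1$, independent of $k$, $t$, $x_0$ and the initial centers, with the following property. On the event that at least $j$ boxes hold at least $3W$ centers each at time $t$,*
$$\mathbb E\big[\#\{\text{empty times in }[t,t+W)\}\mid\mathcal F_t\big]\le\theta W .$$

A claim of this form also holds at stopping times, by conditioning on their value. Claim $K+1$ is vacuous.

Assume Claim $j+1$, and let $M$ be its window length for the tolerance $\theta/4$. Put $N=(3KM+1)A$ and choose an integer
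$$W\ge\max\{3M,\ N,\ 2N\beta^{-N}/\theta\}.$$
At time $t$, select a set $\mathcal H$ of $j$ boxes that hold at least $3W$ centers each. One center moves per step, so each of these boxes holds at least $W\ge3M$ centers until time $t+2W$.

If one of their pieces lies in the closed $\rho$-ball around $x_0$, the window has no empty time. Otherwise let $x$ be the point from Lemma 2. It belongs to $\mathcal X$ by the assumption on $x_0$.

Starting at $t$, divide time into consecutive blocks according to the state at the start of each block.

- If at least $j+1$ boxes hold at least $3M$ centers each, take a block of length $M$. By Claim $j+1$, its conditional expected number of empty times is at most $\theta M/4$.
- Otherwise, at most $3KM$ centers are outside the boxes of $\mathcal H$. Take a block of length $N$ and call it a *trial*. The trial succeeds if all its samples lie in $B(x,\eta)$. By (B), this has conditional probability at least $\beta^N$.

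Stop after the first successful trial, or once the blocks cover $[t,t+W)$. All blocks end by time $t+2W$. By Lemma 2, the window has no empty time after a successful trial.

There are at most $W/M+1$ blocks of the first kind, and the expected number of trials is at most $\beta^{-N}$. The expected number of empty times is therefore at most
$$\frac\theta4(W+M)+N\beta^{-N}\le\theta W .$$
This proves Claim $j$.

Apply Claim 1 with tolerance $\theta/2$ and set $k_0=3KW$. If $k\ge k_0$, then at every time some box holds at least $3W$ centers. If $T\ge k_0$, the interval $[0,T)$ is covered by at most $2T/W$ windows of length $W$. Hence $\Pr(r_\tau(x_0)>\rho)\le\theta$.

For the last statement of the theorem, choose a finite $\varepsilon/2$-net of $\mathcal X$ consisting of interior points. For sufficiently small $\kappa$, their closed $\kappa$-balls lie in $\mathcal X$ and $\rho\le\varepsilon/2$. A union bound over the net completes the proof. $\square$

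### A.4 Proof of Theorem 3

**Separation.** Suppose center $i$ wins $x$ at distance $r$ and moves to $y$. For every $j\ne i$,
$$\|y-\mu_j\|\ge\alpha r,\qquad \|y-\mu_j\|\ge(1-\tfrac\alpha2)\|\mu_i-\mu_j\|. \tag{9}$$
The first inequality follows from $\|x-\mu_j\|\ge r$ and $\|x-y\|=(1-\alpha)r$. For the second, $x$ lies on the same side of the bisector as $\mu_i$. The component of $x-\mu_i$ in the direction of $\mu_j-\mu_i$ is thus at most $\frac12\|\mu_i-\mu_j\|$. In particular, the centers remain distinct, and all the estimates are well defined.

**Consistency.** Fix a time and write $R=R_t$. Each cluster has diameter at most $2R$, so $\log p$ varies by at most $2LR$ on it. Hence $\sup|\log\hat p-\log p|\le2LR$.

Since $B_i\cap\mathcal S\subseteq c_i$, we also have, for $x\in c_i$,
$$\Big|\log\frac{m(B_i)}{P(B_i)}+\log p(x)\Big|\le2LR+\log\frac{m(B_i)}{m(B_i\cap\mathcal S)} .$$
The last term is zero when $B_i\subseteq\mathcal S$. It is always at most $\log(\omega_d/m(\mathcal S))$, because $B_i\cap\mathcal S$ contains $\mu_i+\frac{\ell_i}2(\mathcal S-\mu_i)$ up to a null set.

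The midpoint between $\mu_i$ and its nearest neighbor is at distance at least $\ell_i/2$ from every center, so $\ell_i/2\le R$. Every cluster with $B_i\not\subseteq\mathcal S$ therefore lies within $2R$ of $\partial\mathcal S$. By convexity of $\mathcal S$, these clusters have total probability at most $CR$.

Integrating against $p$ gives $|\hat H-H(p)|\le CR$. Theorem 1 and Jensen's inequality give $\mathbb ER_\tau\le Ce_{k,T}$, which proves the first statement. The upper bound on $\mathbb EH^-_\tau$ follows too, since $P(B_i)\le P(c_i)$ implies $H^-\le\hat H$.

**Tightness.** Let $I$ be the winner of the next sample, $r$ its distance to that sample and $V=\omega_dr^d$. Given $\mathcal F_t$ and $I=i$, the sample has density at most $M_i=\sup_{c_i}p/P(c_i)$. So the conditional probability that $V\le v$ is at most $M_iv$, and the conditional mean of $\log V$ is at least $-\log M_i-1$. Averaging over $i$,
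$$\mathbb E[\log V-\log P(c_I)\mid\mathcal F_t]\ge H(p)-2LR_t-1 .$$
Since $m(B_I)=V\,(\ell_I/2r)^d$,
$$H_t^-\ge H(p)-2LR_t-1-d\ \mathbb E\Big[\log\frac{2r}{\ell_I}\,\Big|\,\mathcal F_t\Big]. \tag{10}$$

We control the last term with $\Lambda=\sum_i\log\ell_i\le0$, which is the logarithmic KME objective with zero weights. By (9), an update changes the winner's term by at least $\log(\alpha r/\ell_I)$.

The term of another center $j$ decreases only if the new position $y$ becomes its unique nearest neighbor. By (9) and $1-\alpha/2\ge e^{-\alpha}$, it then decreases by at most $\alpha$.

Any two such centers are farther from each other than either is from $y$, so they subtend an angle greater than $60^\circ$ at $y$. Balls of radius $1/2$ around the corresponding unit vectors are disjoint and lie in a ball of radius $3/2$. There are thus at most $3^d$ such centers, and
$$\Lambda_{t+1}-\Lambda_t\ge\log\frac{\alpha r}{\ell_I}-3^d\alpha .$$

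All terms are integrable, because $p$ is bounded and (9) gives $\min_i\ell_i(t)\ge2^{-t}\min_i\ell_i(0)$. Summing over $t<T$ and using $\Lambda_T\le0$,
$$\frac1T\sum_{t<T}\mathbb E\log\frac{2r}{\ell_I}\le\log\frac2\alpha+3^d\alpha-\frac{\Lambda_0}T .$$
Substituting this into the time average of (10), together with $\mathbb ER_\tau\le Ce_{k,T}$, proves the lower bound. $\square$
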